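# Minimax adaptive dimension reduction for regression with an arbitrary response tail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a composite regression function $g\circ h$, where $g$ is $\beta$-Hölder and $h$ maps a $p$-dimensional predictor into a subspace of unknown dimension $d$. The noise is constrained only through the marginal tail of the response $Y$. Under an exponential moment, a separation condition and $\beta>p/2$, Paris (2014) reached the risk $n^{-2\beta/(2\beta+d)}$ up to a logarithm. We remove the logarithm and all three restrictions, with a single estimate that knows neither $d$, $\beta$, the design nor the tail.

Let $\gamma$ be the entropy exponent of the model, which is $d/\beta$ in the setting of Paris. If $\mathbb E|Y|^q$ is bounded, with $q\ge2$, the risk of the estimate is of order $n^{-2/(2+\max(\gamma,4/q))}$, with $n/\ln n$ in place of $n$ when $\gamma=4/q$. A similar formula holds for $1<q<2$. We prove matching lower bounds. The one exception is the point $\gamma=q=2$, where our bounds differ by $\sqrt{\ln n}$. For $\gamma\neq2$, we also determine the worst-case minimax risk under every integrable tail bound, and the same estimate attains it.

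**Index Terms** – Dimension reduction, composite functions, heavy tails, adaptive estimation, minimax risk, uniform entropy.

**AMS Classification** – 62G08, 62C20, 62G35.

## 1 Introduction

### 1.1 Dimension and noise in regression

Consider the estimation of $r(x)=\mathbb E(Y|X=x)$ from $n$ independent copies of a pair $(X,Y)$ with distribution $P$, where $X\in\mathcal X\subset\mathbb R^p$. Smoothness of order $\beta$ alone yields the mean squared error $n^{-2\beta/(2\beta+p)}$, which is of little use for large $p$. One remedy is to assume that $r=g\circ h$, with $g$ smooth and $h(X)$ of low dimension $d$.

Paris (2014) studied this model when $h$ belongs to a class restricted only by its uniform entropy. Theorem 3.5 of that paper gives an estimate that does not use $d$ and has risk

$$O\Big(\big((\ln n)^\alpha/n\big)^{2\beta/(2\beta+d)}\Big),\qquad \alpha>2.$$

It requires an exponential moment of $Y$, compactness of the model, and a known $\beta\ge1$ with $\beta>p/2$. The bound is uniform only over regression functions that stay a fixed distance away from the model of dimension $d-1$.

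Under stronger assumptions on the noise, much more is known. For bounded $Y$, Rakhlin et al. (2017) obtain the risk $n^{-2/(2+\gamma)}$ on every class with uniform entropy $\varepsilon^{-\gamma}$, $\gamma>0$. Baraud and Birgé (2014) estimate composite functions adaptively in both smoothness and dimension, for bounded responses or identically distributed errors. Schmidt-Hieber (2020) treats deep compositions with Gaussian errors.

For heavy tails, Han and Wellner (2019) analyze least squares with errors independent of $X$. Kuchibhotla and Patra (2022) and Ding et al. (2025) allow dependence, under a bounded conditional moment. Li and Neykov (2026) characterize the minimax rate on star-shaped classes when the conditional variance is bounded.

A bound on the marginal tail of $Y$, even an exponential one, allows the conditional variance to be unbounded, so these results do not apply. Two works that do allow this are close to ours. Baraud and Maillard (2025) adapt to an averaged moment of order $q\in[1,2]$, for fixed design, absolute loss and VC-type conditions. Audibert (2009) shows that aggregating $M$ bounded functions costs $(\ln M/n)^{q/(q+2)}$ when $\mathbb E|Y|^q$ is bounded and $q\geq2$. Applied to a net of a class with entropy $\varepsilon^{-\gamma}$, this gives the risk

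$$n^{-2/(2+\gamma+4/q)}.\tag{1.1}$$

### 1.2 Dimension reduction under a marginal tail condition

We show that the sum $\gamma+4/q$ in (1.1) can be replaced by a maximum. For $q>1$, let $q'=q/(q-1)$ and set

$$(\nu,\gamma_q)=\begin{cases}(2,\,4/q)&\text{if }q\ge2,\\ (q',\,q')&\text{if }q\le2,\end{cases}\qquad
\rho_n(\gamma,q)=\begin{cases}n^{-2/(\nu+\gamma)}&\text{if }\gamma>\gamma_q,\\ (n/\ln n)^{-2/(\nu+\gamma_q)}&\text{if }\gamma=\gamma_q,\\ n^{-2/(\nu+\gamma_q)}&\text{if }\gamma<\gamma_q.\end{cases}\tag{1.2}$$

For $(\gamma,q)\ne(2,2)$, our estimate has risk $O(\rho_n(\gamma,q))$ when $\mathbb E|Y|^q$ is bounded. This holds simultaneously for all $d$, $\beta$, $q$ and all designs. The rate cannot be improved under our assumptions, and this includes the logarithm. The result follows mostly from a finer one, which gives the minimax risk as an explicit functional of the tail of $Y$.

The estimate is a penalized least-squares fit over empirical nets, in the tradition of Barron et al. (1999) and Rakhlin et al. (2017). Its penalty is computed from the order statistics of the $|Y_t|$. In the analysis, the observations are grouped by magnitude, and the noise in each group is offset by the squared error in that same group.

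Three known devices enter the proof. The first is the offset process of Liang et al. (2015). The second is the absorption of multipliers into the measure under a uniform entropy bound (see van der Vaart and Wellner, 2011). The third is the separate treatment of the $2^i$ largest coordinates at step $i$ of a chain (see Mendelson, 2016).

### 1.3 Organization of the paper

Section 2 sets out the model and the estimate. Section 3 states the upper and lower bounds, and Section 4 proves them. Two entropy computations are given in the Appendix.

## 2 Model and statistical methodology

### 2.1 The model

Let $\mathcal H$ be a known class of measurable functions $h:\mathcal X\to\mathbb R^p$ with $\sup_x\|h(x)\|<R$. For $\beta>0$, let $\underline\beta$ be the largest integer strictly below $\beta$. For $g:\mathbb R^p\to\mathbb R$, put

$$\|g\|_\beta=\max_{|\alpha|\le\underline\beta}\sup_u|\partial^\alpha g(u)|+\max_{|\alpha|=\underline\beta}\sup_{u\ne u'}\frac{|\partial^\alpha g(u)-\partial^\alpha g(u')|}{\|u-u'\|^{\beta-\underline\beta}}.$$

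As in Paris (2014), a bound on $|r|$ is known. We rescale so that $r$ belongs to the set $\mathcal B$ of measurable functions from $\mathcal X$ to $[-1,1]$. The distribution $\mu$ of $X$ is arbitrary and unknown, $\mu_n$ is its empirical version, and $n\ge2$.

Let $\lambda$ denote Lebesgue measure. For $\phi:(0,1]\to[0,\infty)$, we write $|Y|\preceq\phi$ if $\mathbb P(|Y|>y)\le\lambda(\phi>y)$ for all $y\ge0$. A *tail profile* is a nonincreasing integrable function $\phi\ge1$. Every integrable $Y$ admits one, namely the maximum of $1$ and the decreasing rearrangement of $|Y|$.

### 2.2 The reduced dimension

Let $S(h)$ be the linear span of $h(\mathcal X)$, and define

$$\mathcal H_\ell=\{h\in\mathcal H:\dim S(h)\le\ell\},\qquad \mathcal F_\ell(\beta,L)=\{g\circ h:\|g\|_\beta\le L,\ h\in\mathcal H_\ell\}\cap\mathcal B.$$

Given $\beta$ and $L$, the reduced dimension $d$ is the least $\ell$ such that $r\in\mathcal F_\ell(\beta,L)$. We consider the sets of distributions

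$$\mathcal D_\ell(\phi)=\{P:r\in\mathcal F_\ell(\beta,L),\ |Y|\preceq\phi\},\qquad \mathcal D_\ell(q,B)=\{P:r\in\mathcal F_\ell(\beta,L),\ \mathbb E|Y|^q\le B\},$$

where $B\ge1$ throughout.

For a class $\mathcal C$, let $H(\varepsilon,\mathcal C)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the number of closed $\varepsilon$-balls of $\mathbb L^2(Q)$ needed to cover $\mathcal C$.

**Assumption (E$_\ell$).** *There are $A,s>0$ such that $H(\varepsilon,\mathcal H_\ell)\le A\varepsilon^{-s}$ for all $\varepsilon>0$.*

Under this assumption, we set

$$\gamma=\max\Big(\frac\ell\beta,\ \frac s{\beta\wedge1}\Big).\tag{2.1}$$

Paris (2014) assumes $\beta\ge1$ and $s\le\ell/\beta$, in which case $\gamma=\ell/\beta$.

### 2.3 Estimation of the regression function

Let $K=\lfloor\log_2n\rfloor$. The letter $k$ always ranges over $\{0,\dots,K\}$. For $\mathcal C\subset\mathcal B$ and $i\ge0$, put

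$$e_i(\mathcal C)=\inf\{\varepsilon>0:H(\varepsilon,\mathcal C)\le2^i\}+\exp(-2^i)\le2.$$

Let $\mathbf C_i$ consist of $\mathcal B$ and the classes $\mathcal F_\ell(a/b,c)$, where $\ell,a,b,c\in\{1,\dots,2^i\}$ and $\ell\le p$. Thus $|\mathbf C_i|\le16^i+1\le\exp(2^{i+1})$.

An *index of depth* $j\le K$ is a sequence $m=(\mathcal C_0,\dots,\mathcal C_j)$, with $\mathcal C_i\in\mathbf C_i$, whose intersection $\mathcal C(m)$ is nonempty. When $m$ is understood, $j$ denotes its depth and $e_i=e_i(\mathcal C_i)$. Allowing a different class at each resolution lets us adapt to a continuum of values of $\beta$ at no cost.

Using only $X_1,\dots,X_n$, choose a $2e_j$-net $S_m\subset\mathcal C(m)$ of $\mathcal C(m)$ in $\mathbb L^2(\mu_n)$, with $|S_m|\le\exp(2^j)$. As is customary, all nets are assumed to be chosen measurably.

For $z\in[0,\infty)^{K+1}$, let

$$z_k^\flat=\min(z_k,2^{k/2}),\qquad z^\sharp=z-z^\flat,\qquad V_i(z)=\Big(\sum_{k\ge i}2^kz_k^2\Big)^{1/2}.$$

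Then define

$$\Gamma_m(z)=\sum_{i=0}^j2^{i/2}e_iV_i(z),\qquad \Phi_{m,k}(a)=\sup_{y\ge0}\Big\{a\sum_{i=0}^{j\wedge k}2^{i/2}\min(2^{k/2}e_i,y)-y^2\Big\},$$

$$\Pi_m(z)=\min\Big\{\Gamma_m(z),\ \Gamma_m(z^\sharp)+\sum_k\Phi_{m,k}(z_k^\flat)\Big\}.$$

Let $\hat\sigma_k$ be the $\lceil2^{k-2}\rceil$-th largest of $|Y_1|,\dots,|Y_n|$, and put

$$\operatorname{pen}(m)=ne_j^2+2^j+10^4\,\Pi_m(\hat\sigma).$$

Our estimate $\hat r$ is defined by the finite minimization

$$(\hat m,\hat r)\in\arg\min_{m,\ f\in S_m}\Big\{\sum_{t=1}^n(Y_t-f(X_t))^2+\operatorname{pen}(m)\Big\}.\tag{2.2}$$

It depends only on $\mathcal H$ and the data. We make no claim of computational efficiency.

## 3 Results

### 3.1 Performance of $\hat r$

We begin with an oracle inequality, which needs no structural assumption. Put

$$\Omega(z)=V_0(z^\sharp)+\sum_k(z_k^\flat)^2.$$

**Theorem 3.1.** *There is a universal constant $C$ such that, whenever $\mathbb E|Y|<\infty$ and $r\in\mathcal B$,*

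$$\mathbb E(\hat r(X)-r(X))^2\le C\min_m\Big\{\inf_{f\in\mathcal C(m)}\int(f-r)^2\,\mathrm d\mu+\frac1n\,\mathbb E\big[\operatorname{pen}(m)+\Omega(\hat\sigma)\big]\Big\}.$$

### 3.2 Optimal rates for a given tail

Given a tail profile $\phi$, define the nonincreasing sequence

$$\sigma_0=n\int_0^{1/n}\phi,\qquad \sigma_k=\phi(2^k/n)\quad(k\ge1),$$

and let $x_k=2^{-k/2}\sigma_k$. For $\gamma<2$, set

$$\psi_n(\gamma,\phi)=\frac1n\Big(\sum_{k:\,x_k\ge1}2^k\sigma_k^2\Big)^{1/2}+\frac1n\sum_{k:\,x_k<1}2^kx_k^{4/(2+\gamma)}.\tag{3.1}$$

For $\gamma>2$, set

$$G_j=\frac1n\sum_{i=0}^j2^{i(1/2-1/\gamma)}V_i(\sigma),\qquad j_*=\min\{j:2G_j\ge2^{-2j/\gamma}\},\qquad \psi_n(\gamma,\phi)=2^{-2j_*/\gamma}.\tag{3.2}$$

Here $j_*\le K$, because $2G_K\ge2^{-K/\gamma}$.

**Theorem 3.2.** *Suppose that* (E$_\ell$) *holds and that $\gamma\ne2$. For every $n$ and every tail profile with $\int\phi\le B$,*

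$$\sup_{P\in\mathcal D_\ell(\phi)}\mathbb E(\hat r(X)-r(X))^2\le C\,\psi_n(\gamma,\phi),$$

*where $C$ depends only on $p,R,\beta,L,A,s$ and $B$.*

This bound is sharp for each tail profile, even with a known uniform design.

**Theorem 3.3.** *Let $p\ge2$, $\mathcal X=[0,1)^p$, $\ell\le p$, $\beta,L>0$ and $\gamma\ge\ell/\beta$. Let $\mathcal H$ be the class $\mathcal H^\star$ defined in (4.10). It satisfies* (E$_\ell$) *with $s=\gamma(\beta\wedge1)$, and all its members have $\dim S(h)=\ell$. If $\gamma\neq2$, then for every $n$ and every tail profile with $\int\phi\le B$,*

$$\inf_{\tilde r}\sup_{P\in\mathcal D_\ell(\phi)}\mathbb E(\tilde r(X)-r(X))^2\ge c\,\psi_n(\gamma,\phi).$$

*The infimum is over all estimates, and the supremum may be restricted to uniformly distributed $X$. Neither $\mathcal H^\star$ nor $c>0$ depends on $n$ or $\phi$.*

### 3.3 Dimension adaptivity of $\hat r$

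We now state the main theorem. Note that $\mathcal D_d(q,B)$ contains every distribution with reduced dimension $d$ and $\mathbb E|Y|^q\le B$, however close $r$ is to a model of smaller dimension.

**Theorem 3.4.** *Let $d\in\{1,\dots,p\}$, $\beta,L>0$ and $q>1$. Suppose that* (E$_d$) *holds, and define $\gamma$ by (2.1) with $\ell=d$. If $(\gamma,q)\ne(2,2)$, then for all $n$,*

$$\sup_{P\in\mathcal D_d(q,B)}\mathbb E(\hat r(X)-r(X))^2\le C\,\rho_n(\gamma,q),$$

*where $C$ depends only on $p,R,\beta,L,A,s,q$ and $B$. If $\gamma=q=2$, the left-hand side is at most $Cn^{-1/2}\ln n$.*

**Theorem 3.5.** *Let $q>1$. We have*

$$\liminf_{n\to\infty}\ \rho_n(\gamma,q)^{-1}\inf_{\tilde r}\sup_{P\in\mathcal D_d(q,B)}\mathbb E(\tilde r(X)-r(X))^2>0$$

*in each of the following cases.*

*(i) $\gamma\ge d/\beta$ is arbitrary and $\mathcal H$ is the class $\mathcal H^\star$ of Theorem 3.3 with $\ell=d$. Here the supremum may be restricted to uniformly distributed $X$.*

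*(ii) $\gamma=d/\beta\ne\gamma_q$, and $\mathcal H$ is any class containing a function $h$ such that $\dim S(h)=d$ and $h(\mathcal X)$ has nonempty interior in $S(h)$.*

**Remarks** – (1) Suppose that (E$_\ell$) holds for each $\ell$ with $s\le\ell/(\beta\vee1)$. Let $\mathcal D$ be the set of all $P$ with $r\in\mathcal F_p(\beta,L)$ and $\mathbb Ee^{\tau|Y|}\le B$, for a fixed $\tau>0$. Theorem 3.4, applied with any $q>\max(2,4\beta)$, gives

$$\sup_{n\ge2}\ \sup_{P\in\mathcal D}\ n^{2\beta/(2\beta+d)}\,\mathbb E(\hat r(X)-r(X))^2<\infty .$$

This is the conclusion of Theorem 3.5 of Paris (2014), for our estimate, with no logarithm, separation or compactness. It holds for every unknown $\beta>0$, including the range $\beta\le p/2$ left open there.

(2) For $\gamma=d/\beta$, our assumptions guarantee the risk $n^{-2\beta/(2\beta+d)}$ if and only if $q\ge2$ and $q>4\beta/d$. The benefit of dimension reduction thus saturates: lowering $d$ below $\beta\gamma_q$ does not improve the worst-case exponent. By Theorem 3.5(ii), this already occurs when $h$ is a known linear projection.

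(3) The lower bounds take the worst case over $\mathcal H$ with a fixed design, or over designs with a fixed $\mathcal H$. A particular pair $(\mathcal H,\mu)$ may allow a faster rate.

(4) Two questions at $\gamma=2$ remain open. We have no formula for general tails there. For $q=2$, we only locate the worst-case minimax risk between $\sqrt{\ln n/n}$ and $(\ln n)/\sqrt n$.

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Constants in this subsection are universal. The functions $\Pi_m$ and $\Omega$ are continuous and nondecreasing in each $z_k$. Since $e_i\le2$ and $\sum_{i\le k}2^{i/2}\le3.5\cdot2^{k/2}$, their slopes in $z_k$ are at most $7\cdot2^k$. Hence

$$F(z)\le F(z')+7\sum_k2^k(z_k-z_k')_+\qquad\text{for }F\in\{\Pi_m,\Omega\}.\tag{4.1}$$

In the next two lemmas, the points $X_t$ and the sets $S_m$ are fixed, and $\epsilon_1,\dots,\epsilon_n$ are independent symmetric signs. Let

$$I_k=\{t\le n:2^k\le t<2^{k+1}\},\qquad J_i=\{t\le n:t\ge2^i\}.$$

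We fix $z$ and numbers $v_t$ with $0\le v_t\le z_k$ for $t\in I_k$. We write $|f|_i^2=\sum_{t\in J_i}v_t^2f(X_t)^2$.

**Lemma 4.1.** *There is a random variable $U\ge0$ with $\mathbb EU^2\le C$ such that, for all $m$ and all $f\in S_m$,*

$$\sum_t\epsilon_tv_t(f-r)(X_t)\le11\sum_{i=0}^j2^{i/2}\min\{e_iV_i(z),|f-r|_0\}+U|f-r|_0.$$

**Proof** – For $\mathcal C\in\mathbf C_i$, apply the definition of $e_i(\mathcal C)$ to the probability measure proportional to $\sum_{t\in J_i}v_t^2\delta_{X_t}$. This gives a net of $\mathcal C$ for $|\cdot|_i$, with radius $e_i(\mathcal C)V_i(z)$ and at most $\exp(2^i)$ elements. If the measure vanishes, one element suffices.

For $0\le i\le K+1$, let $T_i$ be the union of these nets, of $\{r\}$, and of all sets $S_m$ with $m$ of depth $i-1$. There are at most $\exp(2^{i+1})$ such indices, so

$$|T_i|\le\exp(3\cdot2^i)+1+\exp(2.5\cdot2^i)\le\exp(4\cdot2^i).$$

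Put $T_{-1}=\{r\}$ and, with the convention $0/0=0$,

$$M_i=\max_{f'\in T_i,\ f''\in T_{i-1}}\frac{\sum_{t\in J_i}\epsilon_tv_t(f'-f'')(X_t)}{|f'-f''|_i},\qquad \zeta_i=(M_i-4\cdot2^{i/2})_+.$$

The maximum is over at most $\exp(6\cdot2^i)$ pairs. Hoeffding's inequality gives $\mathbb P(\zeta_i>y)\le\exp(-2^{i+1}-y^2/2)$. Therefore $U=4+2\sum_i\zeta_i$ satisfies $\mathbb EU^2\le C$.

Let $f\in S_m$. For $0\le i\le j$, let $f_i$ be a nearest point to $f$ in $T_i$ for $|\cdot|_i$. Set $f_{-1}=r$ and $f_{j+1}=f\in T_{j+1}$. For $0\le i\le j$,

$$\delta_i:=|f-f_i|_i\le\min\{e_iV_i(z),|f-r|_0\}.$$

For each $t$, telescoping gives

$$(f-r)(X_t)=\sum_{i=0}^{j+1}\mathbf 1\{t\in J_i\}(f_i-f_{i-1})(X_t)+\sum_{i=0}^j\mathbf 1\{t\in I_i\}(f-f_i)(X_t).$$

Put $\delta_{-1}=|f-r|_0$ and $\delta_{j+1}=0$. The seminorms decrease with $i$, so $|f_i-f_{i-1}|_i\le\delta_i+\delta_{i-1}$. Using the Cauchy–Schwarz inequality on each $I_i$, we obtain

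$$\sum_t\epsilon_tv_t(f-r)(X_t)\le\sum_{i=0}^{j+1}(4\cdot2^{i/2}+\zeta_i)(\delta_i+\delta_{i-1})+\sum_{i=0}^j2^{i/2}\delta_i.$$

The lemma follows because $5+4\sqrt2<11$. □

**Lemma 4.2.** *We have*

$$\mathbb E\max_{m,\ f\in S_m}\Big\{4\sum_t\epsilon_tv_t(f-r)(X_t)-\frac12\sum_t(f-r)^2(X_t)-10^4\,\Pi_m(z)\Big\}\le C\,\Omega(z).$$

**Proof** – For $t\in I_k$, let $v_t^\flat=\min(v_t,2^{k/2})$ and $v_t^\sharp=v_t-v_t^\flat$. We apply Lemma 4.1 to $(v,z)$, to $(v^\sharp,z^\sharp)$, and, for each $k$, to $v^\flat\mathbf 1_{I_k}$ with the vector whose only nonzero entry is $z_k^\flat$. Call the resulting variables $U$, $U'$ and $U_k$.

Given $f\in S_m$, write

$$\Sigma=\sum_t\epsilon_tv_t(f-r)(X_t),\qquad y_k^2=\sum_{t\in I_k}(f-r)^2(X_t),\qquad D_k(y)=\sum_{i\le j\wedge k}2^{i/2}\min(2^{k/2}e_i,y).$$

Since $|f-r|\le2$, the seminorm $|f-r|_0$ is at most $2V_0(z^\sharp)$ in the second application and at most $z_k^\flat y_k$ in the third. In the first it is at most $2V_0(z^\sharp)+\sum_kz_k^\flat y_k$. We therefore have both

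$$\Sigma\le11\,\Gamma_m(z)+\Theta\qquad\text{and}\qquad\Sigma\le11\,\Gamma_m(z^\sharp)+11\sum_kz_k^\flat D_k(y_k)+\Theta,$$

where $\Theta=2(U+U')V_0(z^\sharp)+\sum_k(U+U_k)z_k^\flat y_k$.

From $D_k(y)\le176\,D_k(y/176)$, we get

$$44z_k^\flat D_k(y_k)-y_k^2/4\le7744\,\Phi_{m,k}(z_k^\flat).$$

The expression in braces is thus at most

$$4\Theta-\frac14\sum_ky_k^2\le8(U+U')V_0(z^\sharp)+16\sum_k(U+U_k)^2(z_k^\flat)^2.$$

The right-hand side does not depend on $(m,f)$, and its expectation is at most $C\Omega(z)$. □

Let $\|\cdot\|_n$ be the norm of $\mathbb L^2(\mu_n)$, and let $\hat\jmath$ and $\hat e$ be the values of $j$ and $e_j$ for $\hat m$. The next lemma is a form of the usual double-sample argument (see Theorem 11.2 of Györfi et al., 2002).

**Lemma 4.3.** *We have $\mathbb E(\hat r(X)-r(X))^2\le\mathbb E\big[12\|\hat r-r\|_n^2+24\hat e^2+64\cdot2^{\hat\jmath}/n\big]$.*

**Proof** – Take an independent sample $X_1',\dots,X_n'$ from $\mu$, with empirical measure $\mu_n'$ and norm $\|\cdot\|_{n'}$. For each $\mathcal C\in\mathbf C_j$, choose a minimal $e_j(\mathcal C)$-net of $\mathcal C$ in $\mathbb L^2((\mu_n+\mu_n')/2)$. We take it inside $\mathcal B$ and depending only on this measure. The union $N_j$ of these nets has at most $\exp(3\cdot2^j)$ elements.

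Let $D(f)=n\|f-r\|_{n'}^2-3n\|f-r\|_n^2$, and condition on the unordered pairs $\{X_t,X_t'\}$. For $f\in N_j$, the variable $D(f)$ is distributed as

$$\sum_t\big[2\epsilon_t(a_t-a_t')-(a_t+a_t')\big]$$

for some $a_t,a_t'\in[0,4]$. Since $(a_t-a_t')^2\le4(a_t+a_t')$, the conditional mean of $e^{D(f)/8}$ is at most $1$. Hence

$$D^*=\max_j\max_{f\in N_j}\{D(f)-32\cdot2^j\}$$

satisfies $\mathbb Ee^{D^*/8}\le\sum_j\exp(-2^j)<1$, and so $\mathbb ED^*\le0$.

Choose $f\in N_{\hat\jmath}$ with $\|\hat r-f\|_n^2+\|\hat r-f\|_{n'}^2\le2\hat e^2$. Then

$$\|\hat r-r\|_{n'}^2\le2\|\hat r-f\|_{n'}^2+6\|f-r\|_n^2+\frac{2D(f)}n\le12\|\hat r-r\|_n^2+24\hat e^2+\frac{2D^*+64\cdot2^{\hat\jmath}}n.$$

It remains to take expectations. □

**Proof of Theorem 3.1** – Fix an index $m$ and $f\in\mathcal C(m)$. Choose $f_0\in S_m$, depending only on the $X_t$, with $\|f_0-f\|_n\le2e_j$. Put $\xi_t=Y_t-r(X_t)$ and

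$$T=\max_{m',\ f'\in S_{m'}}\Big\{2\sum_t\xi_t(f'-r)(X_t)-\frac n2\|f'-r\|_n^2-10^4\,\Pi_{m'}(\hat\sigma)\Big\}.$$

The sum $\sum_t\xi_t(f_0-r)(X_t)$ is centered. Comparing $(\hat m,\hat r)$ with $(m,f_0)$ in (2.2) therefore yields

$$\mathbb E\Big[\frac n2\|\hat r-r\|_n^2+n\hat e^2+2^{\hat\jmath}\Big]\le2n\int(f-r)^2\mathrm d\mu+9\,\mathbb E\operatorname{pen}(m)+\mathbb ET.\tag{4.2}$$

Given the $X_t$, let $(Y_t')$ be an independent copy of $(Y_t)$. By Jensen's inequality, replacing $\xi_t$ by $Y_t-Y_t'$ can only increase $\mathbb ET$.

Condition on the $X_t$ and on the unordered pairs $\{Y_t,Y_t'\}$. Relabel the observations so that $Z_t=\max(|Y_t|,|Y_t'|)$ is nonincreasing, and put $z_k=Z_{2^k}$. Then $Y_t-Y_t'=2\epsilon_tv_t$, with independent symmetric signs $\epsilon_t$ and $0\le v_t\le z_k$ on $I_k$.

Let $\Xi=\sum_k2^k(z_k-\hat\sigma_k)_+$. By (4.1), Lemma 4.2, and (4.1) again,

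$$\mathbb ET\le C\,\mathbb E[\Omega(z)+\Xi]\le C\,\mathbb E[\Omega(\hat\sigma)+\Xi].$$

If $z_k>\hat\sigma_k$, then fewer than a quarter of the indices $t\le2^k$ satisfy $|Y_t|=Z_t$. Conditionally, these events are independent and each has probability at least $1/2$. By Hoeffding's inequality, $z_k>\hat\sigma_k$ has conditional probability at most $\exp(-2^k/8)$. Thus

$$\mathbb E\,\Xi\le C\,\mathbb Ez_0\le2C\,\mathbb E\hat\sigma_0\le2C\,\mathbb E[1+\Omega(\hat\sigma)].$$

Since $\operatorname{pen}(m)\ge1$, the theorem follows from (4.2) and Lemma 4.3. □

### 4.2 Proof of Theorem 3.2

From now on, constants may depend on the parameters listed in the theorem being proved. Put $\tilde\sigma_k=\sigma_{(k-5)_+}$.

**Lemma 4.4.** *If $|Y|\preceq\phi$ for a tail profile $\phi$, then $\mathbb E\sum_k2^k(\hat\sigma_k-\tilde\sigma_k)_+\le C\sigma_0$.*

**Proof** – Let $l=\lceil2^{k-2}\rceil$, and let $U_{(l)}$ be the $l$-th smallest of $n$ independent uniform variables. Then $\hat\sigma_k$ is stochastically dominated by $\phi(U_{(l)})$. For $k\le5$,

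$$\mathbb E\hat\sigma_k\le\mathbb E\phi(U_{(1)})\le n\int_0^{1/n}\phi+\phi(1/n)\le2\sigma_0.$$

For $k\ge6$, we have $\tilde\sigma_k=\phi(l/(8n))$. At $u\le l/(8n)$, the density of $U_{(l)}$ is at most $n(nu)^{l-1}/(l-1)!\le8n(e/8)^l$. Hence

$$\mathbb E(\hat\sigma_k-\tilde\sigma_k)_+\le8n(e/8)^l\int_0^{l/(8n)}\phi\le l(e/8)^l\sigma_0.$$

Multiply by $2^k=4l$ and sum over $k$. □

**Proof of Theorem 3.2** – By Lemma A.1, for each $j\le K$ there is an index $m$ of depth $j$ with $r\in\mathcal C(m)$ and

$$e_i\le C2^{-i/\gamma}\qquad(0\le i\le j).\tag{4.3}$$

Combine Theorem 3.1 with (4.1), Lemma 4.4 and the inequality $\sigma_0\le1+\Omega(\tilde\sigma)$. For every $\gamma>0$, including $\gamma=2$, this gives

$$\mathbb E(\hat r(X)-r(X))^2\le C\Big\{2^{-2j/\gamma}+\frac{2^j+\Pi_m(\tilde\sigma)+\Omega(\tilde\sigma)}n\Big\}.\tag{4.4}$$

We record some facts used in both cases. Write $V_i=V_i(\sigma)$, and note that $2^k\sigma_k\le nB$. Since $x_0\ge1$ and $x_{k+1}\le x_k/\sqrt2$, there is $k_*\in\{1,\dots,K+1\}$ such that $x_k\ge1$ exactly when $k<k_*$. Put

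$$W=\Big(\sum_{k<k_*}2^k\sigma_k^2\Big)^{1/2},\qquad \tilde x_k=2^{-k/2}\tilde\sigma_k^\flat\le1.$$

For $k\ge k_*+5$, we have $\tilde\sigma_k^\sharp=0$ and $\tilde x_k\le x_{k-5}$. It follows that

$$2^{k_*-1}\le W\le V_0\le2nB,\qquad V_0(\tilde\sigma^\sharp)\le CW.\tag{4.5}$$

The substitution $y=2^{k/2}\delta$ gives

$$\Phi_{m,k}(\tilde\sigma_k^\flat)\le2^k\sup_{\delta\ge0}\Big\{\tilde x_k\sum_{i\le j}2^{i/2}\min(e_i,\delta)-\delta^2\Big\}.\tag{4.6}$$

*Case $\gamma<2$.* Choose $j$ with $2^j\le n^{\gamma/(2+\gamma)}<2^{j+1}$. The term $k=K$ in (3.1) shows that $\psi_n\ge n^{-2/(2+\gamma)}/2$. Hence $2^{-2j/\gamma}+2^j/n\le C\psi_n$.

By (4.3), $\sum_i2^{i/2}e_i\le C$ and $\sum_i2^{i/2}\min(e_i,\delta)\le C\delta^{1-\gamma/2}$. So (4.5) and (4.6) give

$$\Gamma_m(\tilde\sigma^\sharp)\le CW,\qquad \Phi_{m,k}(\tilde\sigma_k^\flat)\le C2^k\tilde x_k^{4/(2+\gamma)}.$$

Also $(\tilde\sigma_k^\flat)^2=2^k\tilde x_k^2\le2^k\tilde x_k^{4/(2+\gamma)}$. Therefore

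$$\Pi_m(\tilde\sigma)+\Omega(\tilde\sigma)\le C\Big(W+2^{k_*}+\sum_{k\ge k_*}2^kx_k^{4/(2+\gamma)}\Big)\le Cn\psi_n.$$

*Case $\gamma>2$.* Take $j=j_*$. We have $G_0\le2B$, and $G_{i+1}\le3G_i$ because $V_i$ is nonincreasing. The minimality of $j_*$ thus gives

$$\psi_n/2\le G_j\le C\psi_n.\tag{4.7}$$

Since $V_j^2\ge n/2$, we get $2^{-j/\gamma}\sqrt{2^j/n}\le C2^{-2j/\gamma}$, that is, $2^j/n\le C\psi_n$. Next, $V_i(\tilde\sigma)\le CV_{(i-5)_+}$, so $\Pi_m(\tilde\sigma)\le\Gamma_m(\tilde\sigma)\le CnG_j$. Finally, splitting the sum at $j$ and $2j$,

$$\Omega(\tilde\sigma)\le C\sum_k2^{k/2}\sigma_k\le C\Big(\sum_{k\le j}V_k+jV_j+nB\sum_{k>2j}2^{-k/2}\Big)\le Cn(G_j+2^{-j})\le Cn\psi_n.$$

In both cases, (4.4) proves the theorem. □

For later use, we note that $V_i\le\sum_{k=i}^{j-1}2^{k/2}\sigma_k+V_j$ for $i\le j$. For $\gamma>2$, summing geometric series gives

$$G_j'\le G_j\le C(G_j'+G_j''),\quad\text{where}\quad G_j'=\frac1n\sum_{k\le j}2^{k(1-1/\gamma)}\sigma_k,\quad G_j''=\frac1n2^{j(1/2-1/\gamma)}V_j.\tag{4.8}$$

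### 4.3 Proof of Theorem 3.3

Put $a_i=2^{-i/\gamma}$. We use Assouad's method (see Tsybakov, 2009), with different parts of the tail hiding the signal at different resolutions.

**Lemma 4.5.** *Let $\phi\ge0$ be integrable, let $\mathcal I$ be a finite set of nonnegative integers, and let $\Lambda\ge1$. Let disjoint sets $E_i\subset(0,1]$, numbers $w_i$ and a function $\tau:(0,1]\to[0,1]$ satisfy, for $i\in\mathcal I$,*

$$0<\lambda(E_i)\le w_i,\qquad\sum_{i\in\mathcal I}w_i\le\Lambda,\qquad n\int_{E_i}\tau^2\le2^i,\qquad w_ia_i\le\Lambda\int_{E_i}\phi\tau.\tag{4.9}$$

*Suppose there are $\kappa\in(0,1/2]$, a design $\mu$, and disjoint sets $A_{i,v}$, for $i\in\mathcal I$ and $1\le v\le2^i$, with $\mu(A_{i,v})=2^{-i}w_i/\Lambda$ and the following property. For all signs $\theta_{i,v}$, the function*

$$r_\theta=\frac\kappa\Lambda\sum_{i,v}\theta_{i,v}\,a_i\mathbf 1_{A_{i,v}}$$

*agrees $\mu$-almost everywhere with a member of $\mathcal F_\ell(\beta,L)$. Then the minimax risk over the distributions in $\mathcal D_\ell(\phi)$ with design $\mu$ is at least $\frac13\kappa^2\Lambda^{-3}\sum_iw_ia_i^2$.*

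**Proof** – Let $c_i=\kappa w_ia_i/(\Lambda\int_{E_i}\phi\tau)\le1/2$. Define $P_\theta$ as follows. Draw $X$ from $\mu$. If $X\in A_{i,v}$, then with probability $\lambda(E_i)/w_i$, draw $u$ uniformly from $E_i$ and set

$$Y=\pm\phi(u)\quad\text{with probabilities}\quad\tfrac12\big(1\pm\theta_{i,v}c_i\tau(u)\big).$$

In all other cases, set $Y=0$. The regression function is $r_\theta$. Moreover, $\mathbb P(|Y|>y)=\Lambda^{-1}\sum_i\lambda(E_i\cap\{\phi>y\})$, so $|Y|\preceq\phi$.

For $0\le x\le1/2$, the Kullback–Leibler divergence between the Bernoulli laws with parameters $(1\pm x)/2$ is at most $3x^2$. Changing the single sign $\theta_{i,v}$ therefore gives two sample laws with divergence at most

$$3nc_i^2\,2^{-i}\Lambda^{-1}\int_{E_i}\tau^2\le3/4.$$

By Pinsker's inequality, their total variation distance is below $2/3$. Since $(y-b)^2+(y+b)^2\ge2b^2$, the average of the two corresponding risks on $A_{i,v}$ is at least $\frac13(\kappa a_i/\Lambda)^2\mu(A_{i,v})$. Average over $\theta$ and sum over $(i,v)$. □

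**Proof of Theorem 3.3** – Let $s=\gamma(\beta\wedge1)$. Given $0=t_0\le t_1\le\dots\le1$, put

$$A_{i,v}=\{x:t_i\le x_1<t_{i+1},\ (v-1)2^{-i}\le x_2<v2^{-i}\}.$$

Let $\mathcal U$ be the class of nonzero functions $u=\sum_{i\ge0}\sum_{v=1}^{2^i}2^{-i/s}\theta_{i,v}\mathbf 1_{A_{i,v}}$, as the thresholds and signs vary. With $R_0=R/(2\sqrt p)$, define

$$\mathcal H^\star=\{h_u:x\mapsto R_0\,(u(x),x_2,\dots,x_\ell,0,\dots,0)\ ;\ u\in\mathcal U\}.\tag{4.10}$$

Each $u$ is a nonzero constant on some open box, so $\dim S(h_u)=\ell$. Lemma A.2 gives (E$_\ell$).

Let $g_0(y)=\operatorname{sign}(y_1)|y_1/R_0|^{\beta\wedge1}\chi(y)$, where $\chi$ is smooth, compactly supported and equal to $1$ on the ball of radius $R$. Then $\|g_0\|_\beta<\infty$ and $g_0\circ h_u=\sum_{i,v}\theta_{i,v}a_i\mathbf 1_{A_{i,v}}$.

Take $t_{i+1}-t_i=w_i/\Lambda$ for $i\in\mathcal I$, and $t_{i+1}=t_i$ otherwise. The last hypothesis of Lemma 4.5 then holds with uniform $\mu$ and $\kappa=\min(1/2,L/\|g_0\|_\beta)$. It remains to satisfy (4.9) with $\Lambda\le C$ and $\sum_iw_ia_i^2\ge c\psi_n$.

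Let $F_0=(0,1/n]$ and $F_k=(2^{k-1}/n,2^k/n]$ for $k\ge1$. Then

$$2^{k-1}/n\le\lambda(F_k)\le2^k/n,\qquad\int_{F_k}\phi\ge\sigma_k\lambda(F_k).$$

*Case $\gamma<2$.* It suffices to treat the two terms of (3.1) separately. For the first, take

$$\mathcal I=\{0\},\qquad E_0=\bigcup_{k<k_*}F_k,\qquad w_0=W/n,\qquad \tau=\sigma_k/W\ \text{on }F_k.$$

Then $n\int_{E_0}\tau^2\le1$ and $\int_{E_0}\phi\tau\ge W/(2n)$. By (4.5), conditions (4.9) hold with $\Lambda=2B$, and $w_0a_0^2=W/n$.

For the second term, let $i(k)$ be the least integer with $2^{i(k)}\ge x_k^{-2\gamma/(2+\gamma)}$, for $k\ge k_*$. Thus

$$2^{-1/\gamma}x_k^{2/(2+\gamma)}\le a_{i(k)}\le x_k^{2/(2+\gamma)}.$$

Because $x_{k+1}\le x_k/\sqrt2$, the map $k\mapsto i(k)$ is injective on each residue class modulo $\lceil(2+\gamma)/\gamma\rceil$. Keep the class that contributes most to the second term of (3.1). For $k$ in this class, take

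$$E_{i(k)}=F_k,\qquad w_{i(k)}=\lambda(F_k),\qquad\tau=a_{i(k)}/\sigma_k\ \text{on }F_k.$$

Then $n\int_{F_k}\tau^2\le a_{i(k)}^2/x_k^2\le2^{i(k)}$, and (4.9) holds with $\Lambda=1$. The sum $\sum_iw_ia_i^2$ is at least a constant multiple of the second term.

*Case $\gamma>2$.* Let $j=j_*$, so that $\psi_n=a_j^2$. By (4.7) and (4.8), at least one of $G_j'$ and $G_j''$ is bounded below by $ca_j^2$.

If $G_j'\ge ca_j^2$, take $\mathcal I=\{0,\dots,j\}$, $E_i=F_i$, $\tau=1$ and $w_i=2^i\sigma_i/(na_i)$. Then

$$w_ia_i\le2\int_{E_i}\phi,\qquad\sum_iw_ia_i^2=G_j',\qquad\sum_iw_i\le G_j'/a_j^2\le C.$$

If $G_j''\ge ca_j^2$, take $\mathcal I=\{j\}$, $E_j=\bigcup_{k\ge j}F_k$, $w_j=1$, and $\tau=2^{j/2}\sigma_k/V_j\le1$ on $F_k$. Then

$$n\int_{E_j}\tau^2\le2^j,\qquad\int_{E_j}\phi\tau\ge\frac{2^{j/2}V_j}{2n}=\frac{G_j''}{2a_j}\ge\frac{ca_j}2.$$

In either case, (4.9) holds with $\Lambda\le C$, and $\sum_iw_ia_i^2\ge c\psi_n$. □

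### 4.4 Proof of Theorem 3.4

Fix $P\in\mathcal D_d(q,B)$, and take a tail profile with $|Y|\preceq\phi$ and $\int\phi^q\le1+B$. Put $u_k=2^k/n$ and $b_k=u_k\sigma_k^q$. By monotonicity, and by Jensen's inequality for $k=0$, we have $\sum_kb_k\le2\int\phi^q\le C$.

Note that $2^k\sigma_k^2=nb_k^{2/q}u_k^{1-2/q}$. Hence

$$V_i\le Cn^{1/q}2^{i(1/2-1/q)}\qquad\text{if }q\le2.\tag{4.11}$$

With $u_*=n^{-q/(q+2)}$, we also have $x_k^2=b_k^{2/q}(u_*/u_k)^{1+2/q}$. In particular, $k<k_*$ implies $u_k\le Cu_*$, so

$$W/n\le C\big(u_*^{1-2/q}/n\big)^{1/2}=Cu_*\qquad\text{if }q>2.\tag{4.12}$$

*Case $\gamma<2$.* We bound (3.1) and apply Theorem 3.2. By (4.11) and (4.12), the first term is at most $Cn^{-2/(\nu+\gamma_q)}$.

In the second term, the indices with $u_k\le u_*$ contribute at most $2u_*$. The others contribute at most

$$u_*\sum_{k:\,u_k>u_*}b_k^{\frac4{q(2+\gamma)}}\Big(\frac{u_k}{u_*}\Big)^{\frac{\gamma-4/q}{2+\gamma}}.$$

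If $\gamma\ne4/q$, we bound $b_k$ by a constant and sum a geometric series. This gives $Cu_*$ if $\gamma<4/q$, and $Cn^{-2/(2+\gamma)}$ if $\gamma>4/q$. If $\gamma=4/q$, Hölder's inequality gives $Cu_*(K+1)^{2/(2+\gamma)}$.

This proves the claim for $q\ge2$. For $q<2$, we have $\gamma<4/q$ and $u_*\le n^{-1/q'}=\rho_n(\gamma,q)$.

*Case $\gamma>2$.* We again apply Theorem 3.2. We may assume $q\le2$, since $\rho_n(\gamma,q)=\rho_n(\gamma,2)$ for $q\ge2$. With $j=j_*$, (4.11) gives

$$\psi_n=2^{-2j/\gamma}\le2G_j\le Cn^{-1/q'}\sum_{i\le j}2^{i(1/q'-1/\gamma)}.$$

If $\gamma<q'$, this is at most $Cn^{-1/q'}$. If $\gamma>q'$, it yields $2^{-j(1/\gamma+1/q')}\le Cn^{-1/q'}$, that is, $\psi_n\le Cn^{-2/(q'+\gamma)}$. If $\gamma=q'$, then (4.8), (4.11) and Hölder's inequality give

$$G_j\le Cn^{-1/q'}\Big(\sum_kb_k^{1/q}+1\Big)\le C\Big(\frac{K+1}n\Big)^{1/q'}.$$

*Case $\gamma=2$.* If $q<2$, increase $s$ so that $\gamma$ lies in $(2,q')$, and use the previous case.

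If $q\ge2$, apply (4.4) with $2^j\le\sqrt n<2^{j+1}$. By (4.11) with $q=2$, we have $V_0(\tilde\sigma)\le C\sqrt n$. Hence

$$\Omega(\tilde\sigma)\le C\sqrt n+\sum_k\min(2^k,Cn2^{-k})\le C\sqrt n,\qquad\Gamma_m(\tilde\sigma)\le C\sqrt n\ln n.$$

This settles $q=2$.

For $q>2$, it remains to show that $\Pi_m(\tilde\sigma)\le C\sqrt n$. First, by (4.5) and (4.12),

$$\Gamma_m(\tilde\sigma^\sharp)\le C(j+1)W\le Cn^{2/(q+2)}\ln n\le C\sqrt n.$$

Next, let $\eta=1/2-1/q>0$. Then $\tilde x_k\le Cn^{-1/2}u_k^{\eta-1}$. The inequality $\min(e_i,\delta)\le e_i^{1-\eta}\delta^\eta$ gives $\sum_{i\le j}2^{i/2}\min(e_i,\delta)\le Cn^{\eta/4}\delta^\eta$. By (4.6),

$$\Phi_{m,k}(\tilde\sigma_k^\flat)\le C2^k\big(\tilde x_kn^{\eta/4}\big)^{2/(2-\eta)}\le C\sqrt n\,u_k^{\eta/(2-\eta)}.$$

These bounds sum to at most $C\sqrt n$. □

### 4.5 Proof of Theorem 3.5

Let $\vartheta=2/(\nu+\gamma_q)$. Call a set $\mathcal I$ of cardinality $N$ *admissible* if $Na_i^{-(\nu+\gamma)}\le n$ for all $i\in\mathcal I$. For such a set, put

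$$w_i=\frac1N\Big(\frac{Na_i^{-(\nu+\gamma)}}n\Big)^\vartheta\le\frac1N.$$

Choose disjoint intervals $E_i\subset(0,1]$, of length $w_i$ if $q\ge2$ and of length $2^i/n\le1/N$ if $q<2$. Let $\phi=(N\lambda(E_i))^{-1/q}\ge1$ on $E_i$, and $\phi=0$ elsewhere. Then $\int\phi^q=1$, so $\mathcal D_d(\phi)\subset\mathcal D_d(q,B)$.

On $E_i$, let $\tau=a_i/\phi$ if $q\ge2$, and $\tau=1$ if $q<2$. In both cases, substitution gives

$$n\int_{E_i}\tau^2=2^i,\qquad\int_{E_i}\phi\tau=w_ia_i.$$

For $q<2$, the second identity also shows that $w_i\ge\lambda(E_i)$. Thus (4.9) holds with $\Lambda=1$, and

$$\sum_{i\in\mathcal I}w_ia_i^2=\Big(\frac Nn\Big)^\vartheta\,\frac1N\sum_{i\in\mathcal I}a_i^{\vartheta(\gamma_q-\gamma)}.\tag{4.13}$$

We choose $\mathcal I$ as follows.

- If $\gamma<\gamma_q$, take $\mathcal I=\{0\}$.
- If $\gamma>\gamma_q$, take the admissible singleton $\{i\}$ with $i$ largest. Then $a_i$ is of order $n^{-1/(\nu+\gamma)}$.
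- If $\gamma=\gamma_q$, take the largest admissible set of the form $\{0,\dots,N-1\}$. Then $N$ is of order $\ln n$.

In each case, (4.13) is at least $c\rho_n(\gamma,q)$.

For (i), the last hypothesis of Lemma 4.5 was verified in Section 4.3, by an argument valid for every $\gamma$. This proves (i).

For (ii), the set $\mathcal I=\{i\}$ is a singleton. Since $h(\mathcal X)$ contains a $d$-dimensional ball, it contains points $y_0,\dots,y_{2^i}$ at mutual distances greater than $2\delta$, where $\delta=c2^{-i/d}$. Choose one preimage of each under $h$. For $v\ge1$, let $A_{i,v}$ consist of the preimage of $y_v$, and give it $\mu$-mass $2^{-i}w_i$. Put the remaining mass at the preimage of $y_0$.

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Since $a_i=2^{-i\beta/d}$, the functions

$$g_\theta(y)=\kappa a_i\sum_{v\ge1}\theta_{i,v}\,\chi\big((y-y_v)/\delta\big)$$

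satisfy $\|g_\theta\|_\beta\le L\wedge1$ for a constant $\kappa>0$ independent of $i$. Moreover, $g_\theta\circ h=r_\theta$ holds $\mu$-almost everywhere. Lemma 4.5 proves (ii). □

## A Appendix

### A.1 Entropy of the composite classes

The following lemma extends Lemmas 4.1 and 4.2 of Paris (2014), and uses the same product covering.

**Lemma A.1.** *Under* (E$_\ell$)*, there are classes $\mathcal C_i\in\mathbf C_i$, $i\ge0$, that contain $\mathcal F_\ell(\beta,L)$ and satisfy $e_i(\mathcal C_i)\le C2^{-i/\gamma}$. The constant depends only on $p,R,\beta,L,A$ and $s$.*

**Proof** – For $i$ below any fixed bound, take $\mathcal C_i=\mathcal B$. For large $i$, let $\beta_i=\lfloor i\beta\rfloor/i\in(\underline\beta,\beta]$, and take $\mathcal C_i=\mathcal F_\ell(\beta_i,\lceil3L\rceil)\in\mathbf C_i$. Separating the cases $\|u-u'\|\le1$ and $\|u-u'\|>1$ shows that $\|g\|_{\beta_i}\le3\|g\|_\beta$. So $\mathcal C_i$ contains $\mathcal F_\ell(\beta,L)$.

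Fix $Q$. Cover $\mathcal H_\ell$ in $\mathbb L^2(Q)$ by at most $\exp(2^{i-1})$ balls of radius $C2^{-i/s}$, with centers $h'\in\mathcal H_\ell$. If $\|g\|_{\beta_i}\le\lceil3L\rceil$, Jensen's inequality gives

$$\|g\circ h-g\circ h'\|_{\mathbb L^2(Q)}\le C\|h-h'\|_{\mathbb L^2(Q)}^{\beta_i\wedge1}.$$

For each center $h'$, restrict these functions $g$ to the ball of radius $R$ in $S(h')$. For $\delta\le1$, the restrictions have a uniform cover of radius $C\delta^{\beta_i}$ with at most $\exp(C\delta^{-\ell})$ elements (Kolmogorov and Tikhomirov, 1959).

The usual proof of this fact shows that $C$ does not depend on $i$. On a grid of mesh $\delta$, record the integers $\lfloor\partial^\alpha g/\delta^{\beta_i-|\alpha|}\rfloor$ for $|\alpha|\le\underline\beta$. By Taylor's formula, this record determines $g$ within $C\delta^{\beta_i}$. There are at most $C\delta^{-C}$ possibilities at the first node, and at most $C$ at each further node once a neighboring node is known.

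Taking $\delta=C'2^{-i/\ell}$ with $C'$ large and combining the two covers, we obtain

$$e_i(\mathcal C_i)\le C2^{-i(\beta_i\wedge1)/s}+C2^{-i\beta_i/\ell}+\exp(-2^i).$$

Since $i(\beta-\beta_i)\le1$, this is at most $C2^{-i/\gamma}$. □

### A.2 Entropy of the class $\mathcal U$

**Lemma A.2.** *We have $H(\varepsilon,\mathcal U)\le C\varepsilon^{-s}$ for all $\varepsilon>0$.*

**Proof** – Members of $\mathcal U$ are bounded by $1$, so only small $\varepsilon$ matters. Fix $Q$ and $\varepsilon<1$, and let $I$ be the least integer with $2^{-I/s}\le\varepsilon$. To each $u\in\mathcal U$, attach its signs $\theta_{i,v}$ for $i<I$, and the integers $\lfloor I\varepsilon^{-2}Q(x_1<t_i)\rfloor$ for $1\le i\le I$.

Consider two functions with the same record. The points $x$ for which $x_1$ lies between their $i$-th thresholds, for some $i\le I$, have $Q$-measure at most $\varepsilon^2$. On this set the functions differ by at most $2$, and elsewhere by at most $2\varepsilon$. Their distance in $\mathbb L^2(Q)$ is therefore at most $3\varepsilon$. Counting records gives

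$$H(3\varepsilon,\mathcal U)\le2^I\ln2+I\ln(1+I\varepsilon^{-2})\le C\varepsilon^{-s}.\qquad\square$$
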